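# A Tight Quartet Tree Guarantee for Hierarchical Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quartet method of Cilibrasi and Vitányi clusters $n$ objects by searching for a tree $T$ with a high normalized benefit score $S(T)\in[0,1]$, computed from a distance matrix. We determine how much of a high optimal score can be recovered efficiently. For every distance matrix with optimal score $1-\delta$, a randomized polynomial-time algorithm finds a tree of score
$$1-O\big(\sqrt{\delta\log(1/\delta)}\big)-o(1).$$
No density, metric, or probabilistic assumption is made. The dependence on $\delta$ is optimal up to a constant factor under the Small-Set Expansion Hypothesis, and the exponent $1/2$ is optimal under the Unique Games Conjecture. We also prove that the score has no polynomial-time approximation scheme unless P=NP, even for metrics, whereas the unnormalized cost of a metric has a randomized one.

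*Index Terms*: hierarchical clustering, quartet tree, distance matrix, approximation algorithm, semidefinite programming, hardness of approximation.

## I. Introduction

Suppose that a clustering program is given a table of distances and returns a tree that fits them poorly. Perhaps the data have no hierarchical structure, or perhaps they have one and the program missed it. To tell these situations apart, we need a method that finds a good tree whenever a very good tree exists.

### A. Hierarchical Clustering and the Quartet Method

The Minimum Quartet Tree Cost (MQTC) problem of Cilibrasi and Vitányi [1], [2] charges a tree for the way it pairs up every four objects. In their applications, the pairing $uv|wx$ costs $d(u,v)+d(w,x)$. The total is rescaled to a score $S(T)$, which equals 1 if every four objects are paired in a cheapest way. Their genomic experiments give scores above $0.99$, and they compare methods by the *room for improvement* $R(T)=1-S(T)$.

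Their hill-climbing heuristic reaches the optimum in the limit, and they single out its speed of convergence as the main question. We ask what score any method can guarantee in polynomial time.

### B. Related Work

The hardness reductions in [1] use quartet costs that need not come from distances. Further heuristics and formulations appear in [3], [4]. A random tree has expected score at least $1/3$. For arbitrary quartet constraints, improving on the random tree is Unique-Games-hard, even on almost satisfiable instances [5].

Jiang, Kearney, and Li [6] give a polynomial-time approximation scheme (PTAS) for complete sets of quartet topologies. Methods for such dense instances have an additive error of $\varepsilon n^4$ times the largest cost, which can exceed the entire range of the score. We know of no earlier constant guarantee above $1/3$ for general distance matrices, however close the optimum is to 1.

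Related objectives for rooted trees were introduced by Dasgupta [7] and by Moseley and Wang [8]. Vainstein et al. [9] obtain approximation schemes for dense rooted instances, and a constant ratio when similarities and dissimilarities are mixed. Fitting a tree metric to the distances [10] is a different problem, since a matrix far from all tree metrics can have score 1.

### C. Present Work

Let $R^*$ be the least room for improvement of any tree, and put
$$\psi(t)=\sqrt{t\ln(e/t)},\qquad \psi(0)=0.$$
This function is increasing on $[0,1]$ and satisfies $\sqrt t\le\psi(t)\le1$ there.

Our main result (Theorem V.3) is a randomized polynomial-time algorithm that achieves
$$R(T)=O(\psi(R^*))+(\log n)^{-\Omega(1)}$$
on every distance matrix. Theorem III.2 shows that $\psi$ cannot be improved under the Small-Set Expansion Hypothesis. It also excludes a PTAS for the score unless P=NP. Section VI gives an approximation ratio above $1/3$ for all matrices, and approximation schemes in two special cases.

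The proof separates the entries of the matrix into light and heavy ones. The light entries are handled almost exactly. The heavy entries behave like constraints, and a tree of high score must nearly satisfy them. We reduce the tree to one of bounded size, solve a semidefinite relaxation, and let every object descend this small tree by Gaussian coin flips. The central estimate is that the descent loses only a factor $\sqrt{\log k}$ beyond a square root on a tree with $k$ leaves, even if the tree has depth of order $k$.

### D. Origin of the Methods

Reduction to a tree of bounded size goes back to [6]; see also [9]. A single coin flip of the descent is the bias-preserving rounding of Raghavendra and Tan [11]. Rounding solutions of low global correlation comes from [11], [12], and a fast way to obtain such solutions is given in [13]. We obtain them directly, by a potential argument in the spirit of [14].

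Rates of the form $\sqrt{\delta\log k}$ are familiar from unique games [15] and small-set expansion [16]. Our logarithmic lower bound starts from the graphs of [17], which have been used for layout problems [18] and for Dasgupta's cost [19].

## II. The Quartet Method on Distance Matrices

Let $N$ be a set of $n\ge4$ objects. A *tree* is unrooted, has internal nodes of degree 3, and has leaf set $N$ unless stated otherwise. A *quartet* is a set of four objects. The tree $T$ *embeds* the topology $uv|wx$ if its $u$–$v$ and $w$–$x$ paths are disjoint. Equivalently, $w$ and $x$ lie in the same subtree branching off the $u$–$v$ path.

We use the following standard fact. If the leaves carry a probability distribution with no atom above $2/3$, then some edge has mass at least $1/3$ on each side. We call such an edge *balanced*.

**Definition II.1.** A *distance matrix* assigns a rational number $d_e=d(u,v)$ to each unordered pair $e=uv$ of distinct objects. The topology $uv|wx$ costs $d(u,v)+d(w,x)$, and $C_T$ is the total cost of the topologies embedded in $T$. Let $m_q$ and $M_q$ be the least and greatest of the three costs of a quartet $q$, and let $m$ and $M$ be their sums over all quartets. Put
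$$R(T)=\frac{C_T-m}{M-m},\qquad S(T)=1-R(T),\qquad R^*=\min_T R(T).$$
The *regret* $\operatorname{reg}_T(q)$ is the cost of the topology that $T$ embeds on $q$, minus $m_q$.

We assume $M>m$, since otherwise all trees are optimal. The score is unchanged if we multiply $d$ by a positive number, or add $a_u+a_v$ to every $d(u,v)$. Hence every instance is equivalent to a metric with distances in $[1,2]$, and we may freely use negative entries. Call $d$ *normalized* if $\sum_e|d_e|=1$, and *centered* if $\sum_{v\ne u}d(u,v)=0$ for all $u$.

Put $K=\binom{n-2}{2}$. Let $s_T(uv)$ be the fraction of the $K$ pairs $wx$ disjoint from $uv$ for which $T$ embeds $uv|wx$. Then
$$C_T=K\sum_e d_e\,s_T(e).\tag{II.1}$$

**Lemma II.2.** Every instance is equivalent to a centered, normalized one. A normalized matrix has $M-m\le K$. If it is also centered, then $M-m\ge K/6$.

*Proof.* To center $d$, subtract $a_u+a_v$ from $d(u,v)$, where
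$$a_u=\frac1{n-2}\Big(\sum_{v\ne u}d(u,v)-\frac1{n-1}\sum_e d_e\Big).$$
The upper bound follows by summing $M_q-m_q\le\sum_{e\subset q}|d_e|$.

Now let $d$ be centered. Fix $uv$ and average $d(u,v)+d(w,x)-d(u,w)-d(v,x)$ over ordered pairs $(w,x)$ of distinct other objects. We have $\sum_{w\ne u,v}d(u,w)=-d(u,v)$, and likewise for $v$. The entries on pairs disjoint from $uv$ sum to $d(u,v)$. So the average equals $d(u,v)\big(1+1/K+2/(n-2)\big)$, and therefore
$$K|d(u,v)|\le\sum_{q\supset uv}(M_q-m_q).$$
Sum over $uv$. Each quartet is counted six times. ∎

**Definition II.3.** Given $T$, the quartet $\{u,v,w,x\}$ *frustrates* the pair $e=uv$ if either $d_e>0$ and $T$ embeds $uv|wx$, or $d_e<0$ and $T$ does not. Let $f_T(e)$ be the fraction of the quartets containing $e$ that frustrate it. Thus $f_T(e)=s_T(e)$ if $d_e>0$, and $f_T(e)=1-s_T(e)$ if $d_e<0$.

**Lemma II.4.** For $e\subset q$, let $\sigma(q,e)$ be the sum of $|d_{e'}|$ over the other five pairs $e'\subset q$. Then
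$$\big|\operatorname{reg}_T(q)-|d_e|\,\mathbf 1[q\text{ frustrates }e]\big|\le\sigma(q,e),\qquad \big|M_q-m_q-|d_e|\big|\le\sigma(q,e).$$

*Proof.* Both left sides vanish if the other five entries are zero. Both $\operatorname{reg}_T(q)$ and $M_q-m_q$ are maxima of differences of two topology costs. Restoring the five entries changes each such difference by at most $\sigma(q,e)$. ∎

All constants hidden by $O$ and $\Omega$ below are absolute.

## III. Computational Hardness

For sparse matrices, the room for improvement is essentially the total frustration.

**Lemma III.1.** Let $d$ be normalized and put $\omega=K^{-1}\sum_q\min_{e\subset q}\sigma(q,e)$. Every tree satisfies
$$R(T)=\sum_e|d_e|f_T(e)+O(\omega).$$

*Proof.* Apply Lemma II.4 to the minimizing pair in each quartet, and sum. This shows that $(C_T-m)/K$ is within $2\omega$ of $\sum_e|d_e|f_T(e)$, and that $(M-m)/K$ is within $2\omega$ of 1. ∎

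We use four known results. In the first two, graphs have total edge weight 1.

**(H1)** There are constants $\alpha'<\alpha$ such that it is NP-hard to distinguish maximum cut at least $\alpha$ from maximum cut at most $\alpha'$ [20].

**(H2)** Under the Unique Games Conjecture, for every small $\tau>0$ it is NP-hard to distinguish maximum cut at least $1-\tau$ from maximum cut at most $1-\sqrt\tau/2$ [21], [22].

**(H3)** In a $D$-regular graph $(V,E)$, a set $B\subseteq V$ has *density* $|B|/|V|$ and *expansion* $|E(B,V\setminus B)|/(D|B|)$. Under the Small-Set Expansion Hypothesis [23], for every positive integer $\ell$ and all small $\tau,\gamma>0$, it is NP-hard to distinguish the following cases ([17, Theorem 3.5], in the form given in [18, Section 2.4]).

- *Yes:* $V$ has a partition into $\ell$ sets of equal size, each of expansion at most $2\tau$.
- *No:* Every set of density $\alpha$ has expansion at least $\Pr[\xi'<t\mid\xi\ge t]-\gamma/\alpha$. Here $\xi,\xi'$ are standard normal with correlation $1-\tau/2$, and $\Pr[\xi\ge t]=\alpha$.

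**(H4)** Given a weighted graph on $V$, one can compute in deterministic polynomial time a weighted graph on $V$ with $O(|V|)$ edges in which every cut has between one and two times its original weight [24].

**Theorem III.2.** The following hold even for metrics with distances in $[1,2]$. Here $c>0$ is an absolute constant and $\delta>0$ is any sufficiently small constant.

(i) There are constants $c_1<c_2$ for which it is NP-hard to distinguish $R^*\le c_1$ from $R^*\ge c_2$. Hence the score has no PTAS unless P=NP.

(ii) Under the Unique Games Conjecture, it is NP-hard to distinguish $R^*\le\delta$ from $R^*\ge c\sqrt\delta$.

(iii) Under the Small-Set Expansion Hypothesis, it is NP-hard to distinguish $R^*\le\delta$ from $R^*\ge c\,\psi(\delta)$.

*Proof.* We may assume that the input graphs are large. In (i) and (ii), the nonzero entries lie within a set $W$, and we add objects with zero entries until $n=|W|^2$. Only quartets with at least three objects in $W$ contribute to $\omega$, and each pair in $W$ lies in at most $|W|n$ of these. Thus $\omega=o(1)$.

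Two objects $w,x\notin W$ partition $W$ according to the subtrees branching off the $w$–$x$ path. Define the *penalty* of a partition as the sum of $|d_e|$ over positive pairs within a class and negative pairs between classes. For normalized $d$, Lemma III.1 says that $R(T)$ is the average penalty of these partitions, up to $o(1)$.

Any partition into two classes can be made to occur for all $w,x\notin W$ at once. To do so, attach the added objects as single leaves along a path, and put the two classes at its ends.

(i) Let $W$ consist of the vertices of a graph from (H1) and two new objects $a,b$. Give each graph edge its weight as entry. Put $d(u,a)=d(u,b)=-\deg(u)$, where $\deg$ is the weighted degree, and put $d(a,b)=3$. The absolute entries sum to 8.

A partition with $a,b$ together has penalty at least 3. Suppose they are apart. Moving a vertex $u$ from a third class into the class of $a$ saves $\deg(u)$ and costs at most $\deg(u)$. So two classes suffice, and their penalty is 3 minus the weight of the corresponding cut. It follows that $R^*=(3-\text{maximum cut})/8+o(1)$.

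(ii) Let $W$ be the vertex set of a graph from (H2) with $\tau=\delta/2$, and use the edge weights as entries. A cut of weight $1-\tau$ gives $R^*\le\tau+o(1)$.

In the other case, take any tree and an edge that is balanced for the uniform distribution on $N$. Graph edges of total weight at least $\sqrt\tau/2$ have both ends on one side. Each is frustrated whenever $w,x$ both lie on the other side. Hence $R^*\ge\sqrt\tau/18-o(1)$.

(iii) Apply (H3) with $\tau=\gamma=\delta/6$ and $\ell=\lceil1/\tau\rceil$. Give each edge weight $1/(D|V|)$, discard loops, and apply (H4). The resulting graph has $O(|V|)$ edges, weighted degrees at most $2/|V|$, and total weight at most 1.

Let $N=V\cup\{a,b\}$. Give each graph edge *minus* its weight as entry, put $d(a,b)=1$, and let all other entries be zero. Normalization divides these entries by a number in $[1,2]$.

To bound $\omega$, note that $\min_e\sigma(q,e)$ is at most the sum of $\min(|d_e|,|d_{e'}|)$ over all choices of two pairs $e,e'\subset q$. Over all intersecting $e,e'$ in $N$ these minima sum to $O(1)$, by the bounds on the weighted degrees and the number of edges. Each such choice lies in $n-3$ quartets. Over disjoint $e,e'$ they sum to $O(n)$, and each choice lies in one quartet. So $\omega=O(1/n)$.

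*Case Yes.* Attach the $\ell$ sets as subtrees along a path from $a$ to $b$. Then $f_T(ab)\le1/\ell$. An edge inside a set has $f_T(e)\le2/\ell+o(1)$, and the remaining edges have total weight at most $2\tau$. Hence $R(T)\le5\tau+o(1)\le\delta$.

*Case No.* Put $\alpha_0=\tau^{1/8}$. We first show that every set of density in $[\alpha_0,2\alpha_0]$ has expansion $\Omega(\psi(\tau))$. For these densities $t=\Theta(\sqrt{\ln(1/\tau)})$. The bound $\Pr[\xi\ge t]\le e^{-t^2/2}/(t\sqrt{2\pi})$ gives
$$\Pr[\xi\le t+\sqrt\tau\mid\xi\ge t]\ge t\sqrt\tau\,e^{-t\sqrt\tau-\tau/2}=\Omega(\psi(\tau)).$$
Given such a value of $\xi$, the variable $\xi'$ has mean at most $t+\sqrt\tau$ and variance at least $\tau/2$. It therefore falls below $t$ with probability $\Omega(1)$. The term $\gamma/\alpha\le\tau^{7/8}$ is negligible.

Now take any tree, and call the subtrees branching off its $a$–$b$ path *blocks*. If some block has density above $\alpha_0$, then $f_T(ab)\ge\tau^{1/4}-o(1)\ge\psi(\tau)$, and we are done.

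Otherwise, call a block *central* if at least a quarter of $V$ precedes it and at least a quarter follows it. The central blocks have total density at least $1/2-2\alpha_0$. Unite them greedily into disjoint groups of density in $[\alpha_0,2\alpha_0]$. These groups cover density at least $1/2-3\alpha_0\ge1/4$. By the expansion bound, the graph edges that leave a group have total weight $\Omega(\psi(\tau))$.

Such an edge joins an object $u$ in a central block to an object $v$ in another block. Some edge of the $a$–$b$ path separates $u$ from $v$ and has at least a quarter of $V$ on each side. Any $w,x$ on opposite sides of it frustrate $uv$, so $f_T(uv)\ge3/8-o(1)$. Lemma III.1 gives $R(T)=\Omega(\psi(\tau))=\Omega(\psi(\delta))$. ∎

**Remark III.3.** A proof of the Unique Games Conjecture was announced in 2026 [25]. Granting it, part (ii) is unconditional. Already part (i) shows that, unless NP=RP, the heuristic of [1] cannot come arbitrarily close to the optimal score in expected polynomial time on all metrics. ◇

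## IV. The Algorithm

Let $d$ be normalized, but not necessarily centered. Let $\varepsilon$ be a power of $1/2$ that is at most a sufficiently small absolute constant $\varepsilon_0$, itself a power of $1/2$. Put $\eta=\varepsilon^2$. Small instances will be solved exhaustively, so we assume $n\ge1/\eta$.

### A. Light and Heavy Pairs

**Definition IV.1.** The *mass* of an object is
$$\mu(u)=\frac1{2n}+\frac14\sum_{v\ne u}|d(u,v)|.$$
The masses sum to 1. A pair $uv$ is *heavy* if $|d(u,v)|>\mu(u)\mu(v)/\varepsilon$, and *light* otherwise. Put
$$\Lambda(T)=\sum_{e\text{ light}}d_e\,s_T(e),\qquad F(T)=\sum_{e\text{ heavy}}|d_e|f_T(e),\qquad h=\sum_{e\text{ heavy}}|d_e|.$$

By (II.1),
$$C_T/K=\Lambda(T)+F(T)+\text{a constant independent of }T.\tag{IV.1}$$

**Lemma IV.2.** Every tree satisfies $F(T)\le6R(T)+320\varepsilon$.

*Proof.* Let $e=uv$ be heavy. Since all masses are at least $1/(2n)$, and $n^2\le16K$,
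$$\sum_{q\supset e}\sigma(q,e)\le1+4n\mu(u)+4n\mu(v)\le20n^2\mu(u)\mu(v)\le320K\varepsilon|d_e|.$$
Lemma II.4 now gives $K|d_e|f_T(e)\le\sum_{q\supset e}\operatorname{reg}_T(q)+320K\varepsilon|d_e|$. Sum over the heavy pairs. Each quartet occurs at most six times, and $C_T-m\le K\,R(T)$ by Lemma II.2. ∎

### B. Templates

**Definition IV.3.** A *template* consists of a tree $H$ with leaves $1,\dots,k$, where $k\le3/\eta$, and a probability vector $\beta$ on these leaves. The entries of $\beta$ are multiples of $\eta/k$ and are at most $5\eta$, so $k\ge1/(5\eta)$. The leaves of $H$ are called *labels*. Put $P(i,i)=1$. For $i\ne j$ put
$$P(i,j)=\sum_B\beta(B)^2,$$
where $B$ ranges over the subtrees branching off the $i$–$j$ path in $H$.

A *labeling* $y$ gives each object $u$ a label $y_u$. Let $\beta^y$ be its vector of label frequencies. To form the tree $T_y$, replace each leaf $i$ of $H$ by an arbitrary rooted binary tree on the objects labeled $i$, delete empty branches, and suppress nodes of degree 2.

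Define $\Lambda(y)$ and $F(y)$ as for trees, with $P(y_u,y_v)$ in place of $s_T(uv)$. Thus a heavy pair contributes $|d_e|P$ if it is positive, and $|d_e|(1-P)$ if it is negative.

**Lemma IV.4.** For every labeling and every pair,
$$|s_{T_y}(uv)-P(y_u,y_v)|=O(\eta+\|\beta^y-\beta\|_1).$$

*Proof.* Choose distinct $w,x\notin\{u,v\}$ at random. Their labels are within total variation distance $O(1/n+\|\beta^y-\beta\|_1)$ of two independent samples from $\beta$. Such samples avoid $y_u$ and $y_v$ with probability $1-O(\eta)$. When the labels of $w,x$ avoid $y_u$ and $y_v$, the topology $uv|wx$ is embedded exactly if $y_u=y_v$, or both labels lie in one subtree branching off the $y_u$–$y_v$ path. ∎

**Lemma IV.5.** For every tree $T$ there are a template and a labeling $y$ with
$$\|\beta^y-\beta\|_1\le\eta,\qquad\Lambda(y)\le\Lambda(T)+O(\varepsilon),\qquad F(y)\le3F(T)+O(\varepsilon).$$

*Proof.* Draw $T$ in the plane and scan its leaves in cyclic order. Mark the first leaf. Mark a later leaf whenever leaving it unmarked would create a run of unmarked leaves of mass above $\eta$. At least two and at most $1+1/\eta$ leaves are marked.

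The subtree spanned by the marked leaves splits at its branch points into paths, which we call *segments*. Each unmarked leaf branches off the interior of one segment. Make one *bag* for each marked leaf, and one for the unmarked leaves of each segment, omitting empty bags. This gives $k\le3/\eta$ bags.

The leaves on one side of a segment are consecutive and unmarked. So the bag of a segment has mass at most $2\eta$, and every bag has at most $4\eta n$ objects. Label the objects by their bags, and round the frequencies to multiples of $\eta/k$, preserving their sum, to obtain $\beta$.

Let $H$ be the restriction of $T$ to one representative from each bag. It does not depend on the representatives, since it is the tree on the marked leaves with at most one leaf attached to each segment. Hence $T$ and $T_y$ agree on every quartet that meets four bags. By Lemma IV.4,
$$s_T(uv)=P(y_u,y_v)+O(\eta)\quad\text{if }y_u\ne y_v.$$

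It remains to consider pairs inside the bag of a segment.

- The light ones have total absolute weight at most $\sum_B\mu(B)^2/(2\varepsilon)\le\varepsilon$, where $B$ ranges over these bags.
- A negative heavy one contributes zero to $F(y)$.
- A positive heavy one, $e=uv$, contributes $|d_e|$. Every object outside the bag lies at or beyond one of the two ends of the segment. If $w,x$ lie at the same end, then $T$ embeds $uv|wx$. Thus $f_T(e)\ge1/2-O(\eta)\ge1/3$. ∎

### C. The Relaxation

**Definition IV.6.** A *vector labeling* consists of a unit vector $b_0$ and vectors $b_{u,i}$, one for each object and label, such that
$$\sum_i b_{u,i}=b_0,\qquad\langle b_{u,i},b_{u,j}\rangle=0\ \ (i\ne j),\qquad X_{uv}(i,j):=\langle b_{u,i},b_{v,j}\rangle\ge0.$$
We identify it with its Gram matrix $X$.

Each $X_{uv}$ is a probability distribution on pairs of labels. Its marginals are $p_u$ and $p_v$, where $p_u(i)=\|b_{u,i}\|^2$. For a set $A$ of labels put $b_{u,A}=\sum_{i\in A}b_{u,i}$. Then $\|b_{u,A}\|^2=p_u(A)$, and
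$$\|b_{u,A}-b_{v,B}\|^2=\Pr_{(i,j)\sim X_{uv}}[\text{exactly one of }i\in A,\ j\in B\text{ holds}].\tag{IV.2}$$

An ordinary labeling $y$ gives a vector labeling $X^y$, with $b_{u,i}=\mathbf 1[y_u=i]\,b_0$. Extend $\Lambda$ and $F$ to vector labelings by averaging the term of each pair $uv$ over $X_{uv}$, and put $\beta^X=n^{-1}\sum_up_u$. For numbers $\lambda,\varphi$, let $\mathcal K$ be the set of vector labelings satisfying
$$\|\beta^X-\beta\|_1\le2\eta,\qquad\Lambda(X)\le\lambda,\qquad F(X)\le\varphi.\tag{IV.3}$$
This is the feasible set of a semidefinite program.

We need a member of $\mathcal K$ in which most pairs are nearly independent. Define
$$\kappa_{uv}=\sum_{i,j}|X_{uv}(i,j)-p_u(i)p_v(j)|,\qquad\kappa(X)=\sum_{(u,v)\in N^2}\mu(u)\mu(v)\kappa_{uv}.$$

**Lemma IV.7.** By solving $2^{\operatorname{poly}(1/\varepsilon)}$ semidefinite programs, one can list members of $\mathcal K$ with the following property. If $\mathcal K$ contains an ordinary labeling, then some listed $X$ has $\kappa(X)\le\varepsilon^2/k^3$.

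The proof is in Appendix A.

### D. The Descent

Let $\Phi$ be the standard normal distribution function.

**Definition IV.8.** Let $a=a'+a''\ne0$, where $a'\perp a''$. Put $r=\|a'\|^2/\|a\|^2$ and $z=a'-ra$, so that $\|z\|^2=\|a\|^2r(1-r)$. Given a standard Gaussian vector $g$, the *test* for $(a',a'')$ succeeds if
$$\langle g,z\rangle\le\|z\|\,\Phi^{-1}(r).$$
If $r=0$ it always fails, and if $r=1$ it always succeeds.

The test succeeds with probability $r$. Exchanging $a'$ and $a''$ replaces $(r,z)$ by $(1-r,-z)$, and so almost surely reverses the outcome.

Root $H$ by subdividing an edge that is balanced for $\beta$, and identify each node with the set of labels below it. Name the children of an internal node $A$ as $A'$ and $A''$, in such a way that $\beta(A')\le\beta(A)/2$.

**Definition IV.9.** The *descent* for $X$ draws an independent standard Gaussian vector $g_A$ for each internal node $A$. Every object starts at the root. At $A$, the object $u$ performs the test for $(b_{u,A'},b_{u,A''})$ with $g_A$. It moves to $A'$ on success and to $A''$ on failure. The leaf it reaches is its label $y_u$.

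The complete algorithm is as follows.

> **Step 1:** If $n<1/\eta$, examine all trees and output a cheapest one. Otherwise determine the heavy pairs.
>
> **Step 2:** For every template, and all multiples $\lambda,\varphi$ of $\varepsilon$ in $[-2,2]$, form the set $\mathcal K$ of (IV.3).
>
> **Step 3:** For every nonempty $\mathcal K$, compute the list of Lemma IV.7.
>
> **Step 4:** For every listed $X$, perform $n$ independent descents and construct their trees $T_y$.
>
> **Step 5:** Output a cheapest tree among those constructed.

*Comment on Step 2:* There are $2^{\operatorname{poly}(1/\varepsilon)}$ choices. The total running time, including that of Step 1, is therefore $2^{\operatorname{poly}(1/\varepsilon)}$ times a fixed polynomial in the input length.

*Comment on Steps 3 and 4:* As usual, we describe semidefinite programming, eigenvector computation, and Gaussian sampling as exact. The analysis uses a choice of $\lambda,\varphi$ for which (IV.3) holds with slack, and it tolerates additive errors, so polynomially many bits suffice.

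## V. Performance

### A. Analysis of the Descent

**Lemma V.1.** Let $y$ result from the descent for a vector labeling $X$. For objects $u,v$, put $\bar P=\mathbb E_{(i,j)\sim X_{uv}}P(i,j)$. Then:

(i) $y_u$ has distribution $p_u$.

(ii) The distribution of $(y_u,y_v)$ is within total variation distance $2k\kappa_{uv}$ of $p_u\times p_v$.

(iii) $\mathbb E\,P(y_u,y_v)=O\big(\sqrt{\bar P}\big)$.

(iv) $\mathbb E\,[1-P(y_u,y_v)]=O\big(\sqrt{(1-\bar P)\ln k}+1/k\big)$.

*Proof.* We use the following estimate, proved in Appendix B. Consider the tests for $(a',a'')$ and $(b',b'')$ with the same Gaussian vector. Let $a$ and $b$ be the two sums, and suppose that the success probabilities satisfy $r\ge\tilde r$. Then
$$\min(\|a\|^2,\|b\|^2)\Pr[\text{the outcomes differ}]=O\Big(\|a\|\big(\psi(r)\|a'-b'\|+r\|a-b\|\big)\Big).\tag{V.1}$$

(i) From $A$, the object $u$ moves to $A'$ with probability $p_u(A')/p_u(A)$, independently of its earlier tests. These probabilities telescope.

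(ii) Let $z_u,z_v$ be the vectors of the two tests at $A$. We have $z_u=\sum_ic_ib_{u,i}$ with $|c_i|\le1$ and $\sum_ic_ip_u(i)=0$, and likewise for $v$. Hence $|\langle z_u,z_v\rangle|\le\kappa_{uv}$.

For two jointly normal standard variables of correlation $\rho$, the covariance of a function of the first and a function of the second is, in absolute value, at most $|\rho|$ times the product of their standard deviations. This is immediate from the Hermite expansion. By the formula for $\|z\|^2$, the two outcomes at $A$ therefore have covariance at most $\kappa_{uv}/\sqrt{p_u(A)p_v(A)}$ in absolute value. Their total variation distance from independent outcomes is at most twice this.

Couple the two descents, node by node, with two independent descents. Both objects reach $A$ with probability at most $\sqrt{p_u(A)p_v(A)}$, so the coupling first fails at $A$ with probability at most $2\kappa_{uv}$. After the objects separate they use different Gaussian vectors. Summing over the $k-1$ internal nodes proves (ii).

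(iii) Let $Q(i)\le1$ be the sum of $\beta(B)^2$ over the subtrees branching off the path from $i$ to the root, strictly below the root. If $i,j$ lie on opposite sides of the root, then $P(i,j)=Q(i)+Q(j)$. If they lie on the same side, then $P(i,j)\ge1/9$.

Let $t$ be the probability under $X_{uv}$ that the labels lie on the same side. Then $t\le9\bar P$, and (i) gives
$$\mathbb E[Q(y_u)+Q(y_v)]\le\bar P+2t.$$
Apply (V.1) at the root, with the two children exchanged for $v$. The outcomes now differ exactly when $u$ and $v$ move to the same side. Here $a=b=b_0$, and $\|a'-b'\|^2=t$ by (IV.2). So this happens with probability $O(\sqrt t)$. Altogether, $\mathbb E\,P(y_u,y_v)\le\bar P+2t+O(\sqrt t)=O(\sqrt{\bar P})$.

(iv) For $i\ne j$ let $U(i,j)$ be the $\beta$-mass of their lowest common ancestor, and put $U(i,i)=0$. We claim that
$$U/3\le1-P\le2U.\tag{V.2}$$
Let $i\ne j$. Unless their lowest common ancestor is the root, its complement is one of the subtrees in the definition of $P$. So $P\ge(1-U)^2$ in all cases. Each of the other subtrees lies within a child of the root, and has mass at most $2/3$. Since $P$ is at most the largest subtree mass, $P\le\max(1-U,2/3)$. This proves (V.2).

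Put $\gamma=\mathbb E_{X_{uv}}U$. By (V.2), it suffices to show
$$\mathbb E\,U(y_u,y_v)=O\big(\sqrt{\gamma\ln k}+1/k\big).$$
The left side equals $\sum_A\beta(A)\Pr[u,v\text{ separate at }A]$. Both objects reach $A$ with probability at most $\min(p_u(A),p_v(A))$, and this event is independent of $g_A$. Write
$$\Delta(A)=\|b_{u,A}-b_{v,A}\|,\qquad p=p_u,\qquad r_A=p(A')/p(A).$$
By (V.1), it suffices to bound the two sums
$$\Sigma_1=\sum_A\beta(A)\sqrt{p(A)}\,\psi(r_A)\Delta(A'),\qquad\Sigma_2=\sum_A\beta(A)\sqrt{p(A)}\,r_A\Delta(A),$$
taken over internal nodes with $p(A)>0$. The same argument bounds the corresponding sums for $v$.

Passing from $A$ to $A'$ at least halves the mass. Hence, for every label $i$ and node $B$,
$$\sum_{A\subseteq B:\ i\in A'}\beta(A)\le2\beta(B).\tag{V.3}$$
Taking $B$ to be the root and averaging over $i\sim p$ gives
$$\sum_A\beta(A)p(A)r_A\le2.\tag{V.4}$$

*The first sum.* If $A'$ contains exactly one of $i,j$, then $A$ is contained in their lowest common ancestor. So (IV.2) and (V.3) give $\sum_A\beta(A)\Delta(A')^2\le4\gamma$.

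The concave function $\psi(r)^2$ lies below its tangent at $1/k$, that is, $\psi(r)^2\le r\ln k+1/k$. With (V.4), this gives $\sum_A\beta(A)p(A)\psi(r_A)^2\le2\ln k+1$. By Cauchy–Schwarz, $\Sigma_1=O(\sqrt{\gamma\ln k})$.

*The second sum.* Nodes with $p(A)<k^{-4}$ contribute at most $1/k$ in total. Call the other internal nodes *live*.

For a fixed label $i$, the live nodes with $i\in A''$ form a chain. From one such node $A$ to the next, $p$ shrinks by a factor of at least $e^{r_A}$, since $p(A'')=(1-r_A)p(A)$. So the values $r_A$ on the chain sum to at most $1+4\ln k$. Adding the nodes with $i\in A'$, for which (V.3) applies, we get
$$\sum_{\text{live }A\subseteq B:\ i\in A}\beta(A)r_A\le(3+4\ln k)\,\beta(B).$$
A node that contains exactly one of $i,j$ lies below their lowest common ancestor. Thus (IV.2) gives
$$\sum_{\text{live }A}\beta(A)r_A\Delta(A)^2\le(6+8\ln k)\,\gamma.$$
By Cauchy–Schwarz and (V.4), $\Sigma_2=O(\sqrt{\gamma\ln k})+1/k$. ∎

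### B. The Guarantee

**Lemma V.2.** Let $d$ be normalized and let $T^*$ be an optimal tree. With probability at least $1-2^{-n}$, the algorithm outputs a tree $T$ with
$$\frac{C_T-C_{T^*}}K=O\Big(\varepsilon+\sqrt{h\,(R^*+\varepsilon)\ln(1/\varepsilon)}\Big).$$

*Proof.* We may assume $n\ge1/\eta$. Take the template and labeling $y^*$ that Lemma IV.5 gives for $T^*$. Choose $\lambda$ and $\varphi$ to exceed $\Lambda(y^*)$ and $F(y^*)$ by amounts between $\varepsilon$ and $2\varepsilon$. By Lemmas IV.2 and IV.7, some $X$ listed in Step 3 satisfies
$$\Lambda(X)\le\Lambda(T^*)+O(\varepsilon),\qquad F(X)=O(R^*+\varepsilon),\qquad\kappa(X)\le\varepsilon^2/k^3.$$
Let $y$ result from one descent for $X$.

*Frequencies.* By Lemma V.1(i), $\mathbb E\beta^y=\beta^X$. By Lemma V.1(ii), each coordinate of $\beta^y$ has variance at most
$$n^{-2}\sum_{u,v}2k\kappa_{uv}\le8k\,\kappa(X)\le8\varepsilon^2/k^2.$$
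Hence $\mathbb E\|\beta^y-\beta\|_1=O(\varepsilon)$.

*Light pairs.* The distribution of $(y_u,y_v)$ is within total variation distance $3k\kappa_{uv}$ of $X_{uv}$. A light pair has $|d(u,v)|\le\mu(u)\mu(v)/\varepsilon$. Therefore
$$|\mathbb E\Lambda(y)-\Lambda(X)|\le3k\,\kappa(X)/\varepsilon=O(\varepsilon).$$

*Heavy pairs.* Apply Lemma V.1(iii) to the positive pairs and Lemma V.1(iv) to the negative pairs. By Cauchy–Schwarz with weights $|d_e|$,
$$\mathbb EF(y)=O\big(\sqrt{h\,F(X)\ln k}+1/k\big).$$

By (IV.1), Lemma IV.4, and $F(T^*)\ge0$,
$$\frac{C_{T_y}-C_{T^*}}K\le\Lambda(y)-\Lambda(T^*)+F(y)+O(\eta+\|\beta^y-\beta\|_1).$$
Since $k=\Theta(\varepsilon^{-2})$, the claimed bound holds in expectation. The left side is nonnegative, so by Markov's inequality one descent achieves twice that bound with probability at least $1/2$. Step 4 makes $n$ independent attempts. ∎

**Theorem V.3.** There are an absolute constant $c_0$ and a randomized algorithm with the following property. Given any distance matrix and any $\zeta\in(0,1)$, with probability at least $1-2^{-n}$ it outputs a tree with
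$$R(T)\le c_0\,\psi(R^*)+\zeta.$$
Its running time is $2^{\operatorname{poly}(1/\zeta)}$ times a fixed polynomial in the input length. In particular, it is polynomial for $\zeta=(\log n)^{-c}$, where $c>0$ is a suitable absolute constant.

*Proof.* Center and normalize the matrix. Run the algorithm of Section IV for $\varepsilon=\varepsilon_0,\varepsilon_0/2,\dots,\varepsilon_1$, where $\varepsilon_1=\Theta(\zeta^3)$ is sufficiently small, and keep the best tree.

If $R^*>\varepsilon_0$, the claim is trivial for large enough $c_0$. Otherwise consider the smallest value $\varepsilon\ge R^*$ that was tried. Since $h\le1$ and $M-m\ge K/6$, Lemma V.2 gives $R(T)=O(\psi(\varepsilon))$. If $\varepsilon\le2R^*$, this is $O(\psi(R^*))$. If not, then $\varepsilon=\varepsilon_1$, and the bound is at most $\zeta$. ∎

**Remark V.4.** Fix a small $\delta>0$ and take $\zeta=\psi(\delta)$. On all matrices with optimal score at least $1-\delta$, we obtain score at least $1-(c_0+1)\psi(\delta)$ in polynomial time. By Theorem III.2(iii), only the constant can be improved, assuming the Small-Set Expansion Hypothesis and NP≠RP. ◇

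## VI. Further Consequences

**Theorem VI.1.** Each of the following can be achieved, with probability at least $1-2^{-n}$, in polynomial time for fixed $\zeta>0$ and $\nu\ge1$.

(i) For every distance matrix, $S(T)\ge(1/3+c)\max_{T'}S(T')$, where $c>0$ is absolute.

(ii) For every matrix whose centered, normalized form satisfies $n^2\sum_ed_e^2\le\nu$, we can achieve $R(T)\le R^*+\zeta$.

(iii) For every metric, $C_T\le(1+\zeta)\min_{T'}C_{T'}$.

*Proof.* (i) Placing the objects at random on the leaves of a fixed tree gives each topology probability $1/3$. So the expected score is at least $1/3$, and the method of conditional expectations finds a tree attaining this. Also run Theorem V.3 with additive error $1/4$, and keep the better tree.

Choose $\delta_0>0$ with $c_0\psi(\delta_0)\le1/4$. If $R^*\le\delta_0$, the second tree has score at least $1/2$. Otherwise the first tree has ratio at least $1/(3(1-\delta_0))$.

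(ii) Heavy entries exceed $1/(4n^2\varepsilon)$ in absolute value. Hence $h\le4n^2\varepsilon\sum_ed_e^2\le4\varepsilon\nu$. Apply Lemmas V.2 and II.2 with $\varepsilon$ small enough.

(iii) We may assume $n$ is large. Normalize the metric without centering it. Summing the triangle inequality over all intermediate objects gives
$$n\,d(u,v)\le4\mu(u)+4\mu(v)\le16n\,\mu(u)\mu(v).$$
So no pair is heavy if $\varepsilon\le1/16$, and Lemma V.2 gives $C_T\le C_{T^*}+O(\varepsilon K)$. It remains to show that $m=\Omega(K)$.

Let $\rho_u$ be the least radius of a closed ball around $u$ that contains more than $n/2$ objects. Any two such balls meet, so $d(u,v)\le\rho_u+\rho_v$ and hence $\sum_u\rho_u\ge1/n$. At least $n/2-1$ other objects are at distance at least $\rho_u$ from $u$. Any three of them form with $u$ a quartet with $m_q\ge\rho_u$. Thus $4m\ge\Omega(n^3)\sum_u\rho_u=\Omega(n^2)$. ∎

## VII. Conclusion

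When quartet costs come from distances, a tree of score close to 1 can be found in polynomial time whenever one of sufficiently high score exists. The attainable room for improvement is of order $\sqrt{\delta\log(1/\delta)}$, and this is best possible under the Small-Set Expansion Hypothesis. For metrics, the difficulty lies in the normalization: the cost has an approximation scheme, while the score has none unless P=NP.

The algorithm is not practical, since its dependence on $\zeta$ is very large. Its additive term also means that we do not settle the case where $R^*$ tends to zero quickly with $n$. It remains open whether $R^*$ can be approximated within a polylogarithmic factor.

## Appendix

### A. Finding a Nearly Independent Vector Labeling

*Proof of Lemma IV.7.* Put $\theta=\varepsilon^2/k^4$. We work in the space with coordinates $(u,i)$. For a vector labeling $X$, let $\hat X$ have entries $\sqrt{\mu(u)\mu(v)}\,X_{uv}(i,j)$, and let $\hat p$ have entries $\sqrt{\mu(u)}\,p_u(i)$. For a vector $c$, put
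$$D_c(X)=\hat X-\hat pc^{\mathsf T}-c\hat p^{\mathsf T}+cc^{\mathsf T}=(\hat X-\hat p\hat p^{\mathsf T})+(\hat p-c)(\hat p-c)^{\mathsf T}.$$
This is an affine function of $X$. Both summands on the right are positive semidefinite, the first being the Gram matrix of the vectors $\sqrt{\mu(u)}\,(b_{u,i}-p_u(i)b_0)$. With Cauchy–Schwarz, it follows that
$$\kappa(X)\le k\,\|\hat X-\hat p\hat p^{\mathsf T}\|_{\mathrm F}\le k\,\|D_c(X)\|_{\mathrm F},$$
where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. It therefore suffices to find $c$ and $X\in\mathcal K$ with $\|D_c(X)\|_{\mathrm F}\le\theta$.

Start with $c=0$. Given $c$, compute an $X\in\mathcal K$ that minimizes $\|D_c(X)\|_{\mathrm F}$, and add it to the list. Take orthonormal eigenvectors $g$ of $D=D_c(X)$ for its $4/\theta^4$ largest eigenvalues, or for all eigenvalues if there are fewer. Recurse on each of the vectors $c\pm(\theta^3/3)g$, down to depth $9/\theta^6$. The number of calls is $2^{\operatorname{poly}(1/\varepsilon)}$.

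Suppose that $X^y\in\mathcal K$, but that every call has $\|D\|_{\mathrm F}>\theta$. Let $\hat y$ be the unit vector with entries $\sqrt{\mu(u)}\,\mathbf 1[y_u=i]$. Consider a call for which $a=\hat y-c$ has norm at most 1, as it does initially.

We have $D_c(X^y)=aa^{\mathsf T}$. Since $D$ is the point of least norm in a convex set that contains $aa^{\mathsf T}$,
$$\|D\|_{\mathrm F}\le\|a\|^2\le1,\qquad a^{\mathsf T}Da\ge\|D\|_{\mathrm F}^2>\theta^2.$$
Eigenvalues below $\theta^2/2$ contribute at most $\theta^2/2$ to $a^{\mathsf T}Da$. There are at most $4/\theta^4$ other eigenvalues, each at most 1. So one of the chosen eigenvectors satisfies $\langle g,a\rangle^2\ge\theta^6/8$.

For the appropriate sign, the corresponding recursive call reduces $\|a\|^2$ by at least $\theta^6/9$. Following these calls, we reach $a=0$ by depth $9/\theta^6$. There $D=0$, a contradiction. ∎

### B. Comparing Two Tests

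*Proof of (V.1).* Put $p=\|a\|^2$, $\tilde p=\|b\|^2$, $\Delta'=\|a'-b'\|$, and $\Delta=\|a-b\|$. We have
$$\sqrt{\tilde p}\,\big(\sqrt r-\sqrt{\tilde r}\big)=\sqrt r\,(\|b\|-\|a\|)+(\|a'\|-\|b'\|)\le\sqrt r\,\Delta+\Delta'.$$
Multiplying by $\sqrt r+\sqrt{\tilde r}\le2\sqrt r$ gives
$$\sqrt{\tilde p}\,(r-\tilde r)\le2\big(\sqrt r\,\Delta'+r\Delta\big).\tag{B.1}$$
Since $\min(p,\tilde p)\le\sqrt{p\tilde p}$, the quantity $\min(p,\tilde p)(r-\tilde r)$ obeys the bound in (V.1).

If either test is constant, the outcomes differ with probability $r-\tilde r$, and we are done. Otherwise, change the threshold of the second test from $\Phi^{-1}(\tilde r)$ to $t=\Phi^{-1}(r)$. This changes its outcome with probability $r-\tilde r$. It remains to compare two tests with the same threshold $t$.

Their vectors satisfy $z-\tilde z=(a'-b')-r(a-b)-(r-\tilde r)b$. By (B.1), $\|z-\tilde z\|\le3(\Delta'+r\Delta)$. Put $v=r(1-r)$. As $\|z\|=\sqrt{pv}$, the angle between $z$ and $\tilde z$ is
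$$\alpha=O\Big(\frac{\Delta'+r\Delta}{\sqrt{pv}}\Big).$$

Project the Gaussian vector onto a plane containing $z$ and $\tilde z$. The two tests are half-planes that differ by a rotation through $\alpha$. On a circle around the origin they disagree on angular measure at most $2\alpha$, and they agree everywhere if the radius is below $|t|$. A planar standard Gaussian vector has length at least $|t|$ with probability $e^{-t^2/2}$. So the tests disagree with probability at most $(\alpha/\pi)e^{-t^2/2}$.

Let $s=\Phi(-|t|)=\min(r,1-r)$, so that $v\le s\le2v$. The standard tail estimates $e^{-t^2/2}=O((1+|t|)s)$ and $|t|\le\sqrt{2\ln(1/s)}$ give $e^{-t^2/2}=O(\sqrt v\,\psi(v))$. Since $\psi(v)\le\psi(r)\le1$, the probability of disagreement is
$$O\Big(\frac{\psi(r)\Delta'+r\Delta}{\sqrt p}\Big).$$
Multiplying by $\min(p,\tilde p)\le p$ completes the proof. ∎
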